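# Generalised Regret Controller Synthesis for Disturbance Bounds of Unknown Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an initial state and a pointwise-in-time ellipsoidal disturbance bound, the generalised regret synthesis of Didier and Zeilinger returns a controller which depends on the radius of the ellipsoid. We ask whether this radius has to be known. We consider finite-horizon linear systems without state or input constraints and disturbance weights which are block diagonal in time, as in dynamic regret. We construct one linear disturbance feedback controller whose regret level is at most 16 times the value of the tuned synthesis, for every radius and every initial state. It is within a factor $8\pi$ of the best nonlinear controller designed for both. Tuning cannot achieve this: there are scalar time-varying systems of horizon $T$ on which every optimal solution, for every design radius, loses a factor $\Omega(T^{1/3})$ at another radius. Under the same assumptions, a factor $1+\varepsilon$ at a nominal radius is compatible with a factor $O(\varepsilon^{-1}\log(2/\varepsilon))$ at all others. If the weight blocks are multiples of the ellipsoid matrix, this improves to $O(1/\varepsilon)$, which is sharp for linear controllers. For general weights, the worst-case price of an unknown radius has the order of the condition number of the weight.

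*Keywords:* Regret optimal control, Robust controller synthesis, Convex optimisation, Simultaneous approximation

## 1. INTRODUCTION

Regret optimal control measures a causal controller against the input sequence which is optimal in hindsight. In its generalised form, the excess cost is bounded by a multiple of a weighted energy of the initial state and the disturbances. The smallest valid multiple is the regret level. The identity weight yields dynamic regret, and weighting by the non-causal cost yields the competitive ratio.

Didier and Zeilinger (2022) showed that this level can be lowered considerably if the initial state is known and each disturbance lies in a known ellipsoid. Their formulation introduces a scale into the problem. For a zero initial state, or for an additive regret objective, enlarging the disturbance set leaves the optimal unconstrained controller unchanged. For a ratio objective with a non-zero initial state, it changes which disturbances are critical. Persistent disturbances dominate if the ellipsoid is small compared to the initial state, whereas short bursts can dominate if it is large.

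The size of a disturbance bound is usually only an estimate. It is therefore natural to ask how much is lost if the estimate is wrong, and whether one controller can serve all sizes.

*Related work.* Controllers with optimal dynamic regret for finite energy disturbances were derived in Goel and Hassibi (2021a) and Sabag et al. (2021). The competitive ratio is treated in Goel and Hassibi (2021b) and, together with general weights, in Sabag et al. (2022). Syntheses based on semi-definite programs (SDPs) were given in Martin et al. (2022) and Didier et al. (2022). The closest work is Didier and Zeilinger (2022), whose guarantee concerns linear controllers and one given bound. Other types of simultaneous guarantee are known: Goel et al. (2022) combine competitive ratio and policy regret, and Carruth et al. (2021) obtain a constant factor over all values of an unknown scalar system parameter.

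In operator theory, Kaftal et al. (1992) and Pisier (1992) showed that one triangular matrix can be a near-best approximant in the operator norm and in the Hilbert–Schmidt or trace norm. Our main result is of this kind, but concerns a continuum of criteria which are not unitarily invariant. We use the column separability of system level synthesis (Anderson et al., 2019), a geometric selection of scales as in real interpolation (Brudnyi and Krugljak, 1991), and the shifted grids of randomised doubling (Chrobak and Kenyon-Mathieu, 2006). The comparison with nonlinear controllers adapts the Gaussian projection proof of the $\pi/2$ theorem (Rietz, 1974; Nesterov, 1998; Alon and Naor, 2006).

*Contribution.* For unconstrained systems and block diagonal weights, we show that columns of differently tuned controllers can be combined into one linear controller which is within a factor 16 of the tuned level for all radii and initial states (Theorem 1). The factor does not depend on the horizon, the dimensions or any condition number. No choice of design radius has such a guarantee (Proposition 4). In the same setting, we bound the cost of additionally staying within $1+\varepsilon$ of a nominal design (Theorem 2). For linear controllers, the order of this bound is sharp when the weight is well conditioned relative to the ellipsoid (Proposition 3). Finally, we show that no universal factor exists for general weights (Theorem 3), or for linear controllers under state constraints (Proposition 2).

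## 2. PROBLEM FORMULATION

Consider the system and cost
$$x_{k+1}=A_kx_k+B_ku_k+E_kw_k,\qquad J=\sum_{k=0}^T x_k^\top Q_kx_k+u_k^\top R_ku_k, \tag{1}$$
with $w_k\in\mathbb R^p$, $Q_k\succeq0$ and $R_k\succ0$. We stack the inputs in $\mathbf u$ and the disturbances $w_0,\dots,w_{T-1}$ in $\mathbf w$, and write $\boldsymbol\delta=[x_0^\top\ \mathbf w^\top]^\top$. The minimum of $J$ over all input sequences is a quadratic form $J^*=\boldsymbol\delta^\top\mathcal O\boldsymbol\delta$.

A causal controller $\mathcal K$ chooses $u_k$ as a function of $x_0,w_0,\dots,w_{k-1}$. It can be implemented by state feedback if the $E_k$ are invertible, as they are in all our examples. No state or input constraints are imposed, except in Proposition 2.

The disturbances lie in $\rho\mathbb W$, where $\mathbb W=\{w\mid w^\top Pw\le1\}$. The shape $P\succ0$ is known, but the radius $\rho>0$ is not. For a weight $\mathcal W_w\succ0$, the level of $\mathcal K$ is
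$$\mu_{\mathcal K}(x_0,\rho)=\inf\{\mu\ge0\mid J-J^*\le\mu\,\boldsymbol\delta^\top\mathcal W_w\boldsymbol\delta\ \ \forall\mathbf w\in(\rho\mathbb W)^T\}.$$
We denote its infimum over all causal controllers, linear or not, by $\mu^\circ(x_0,\rho)$.

A *multiplier* is a matrix $\Lambda=\operatorname{blkdiag}(\lambda_0P,\dots,\lambda_{T-1}P)$ with $\lambda_k\ge0$. Its *mass* is $|\Lambda|=\sum_k\lambda_k$. The SDP of Didier and Zeilinger (2022, Proposition 1) minimises $\mu\ge0$ over linear controllers and multipliers subject to
$$J-J^*\le\mu\,\boldsymbol\delta^\top\mathcal W_w\boldsymbol\delta+\mathbf w^\top\Lambda\mathbf w-\rho^2|\Lambda|\qquad\forall\mathbf w\in\mathbb R^{pT}. \tag{2}$$
Their matrix inequality is the Schur complement form of (2). We call this the *tuned synthesis* and denote its value by $\bar\mu^*(x_0,\rho)$. Clearly $\mu^\circ\le\bar\mu^*$.

Our aim is a controller, designed without $x_0$ and $\rho$, whose level is always within a constant factor of $\bar\mu^*$. The main results use the following assumption.

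**Assumption 1.** The weight has the form $\mathcal W_w=\operatorname{blkdiag}(W_x,W_0,\dots,W_{T-1})$, with one block for $x_0$ and one for each $w_k$.

## 3. SYNTHESIS FOR ALL RADII VIA COLUMN SPLICING

In this section, we first reduce the dependence on $x_0$ and $\rho$ to one scalar parameter. We then combine solutions for different values of this parameter. Assumption 1 holds throughout.

### 3.1 Parametrisation of the Regret

By a change of coordinates in each $w_k$, we may assume that $W_k=\mathcal I$ and that $P$ is replaced at time $k$ by a diagonal matrix $P_k\succ0$. All multipliers are then diagonal. We write $D(j)$ for the $j$-th diagonal entry of a matrix $D$ and define
$$c=\max_k\sigma_{\max}(P_k),\qquad d=\sum_k\frac1{\sigma_{\min}(P_k)},\qquad \chi=\max_k\kappa(P_k),$$
where $\kappa$ denotes the condition number. Note that $\chi=1$ if each original block $W_k$ is a multiple of $P$.

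The cost is a strictly convex quadratic in $\mathbf u$, whose minimiser $\tilde{\mathbf u}^*$ is linear in $\boldsymbol\delta$. A Cholesky factorisation gives $J-J^*=\|\Delta(\mathbf u-\tilde{\mathbf u}^*)\|^2$ with $\Delta$ block lower triangular and invertible. Split $\Delta\tilde{\mathbf u}^*=\mathcal L\boldsymbol\delta+\mathcal H\mathbf w$, where block row $k$ of $\mathcal L$ acts only on $x_0,w_0,\dots,w_{k-1}$ and block row $k$ of $\mathcal H$ only on $w_k,\dots,w_{T-1}$. The substitution $\mathbf v=\Delta\mathbf u-\mathcal L\boldsymbol\delta$ is a bijection between causal controllers, and
$$J-J^*=\|\mathbf v-\mathcal H\mathbf w\|^2.$$
If $\mathcal H=0$, then $\mathbf v=0$ has zero regret, so we assume $\mathcal H\neq0$.

The regret of a linear controller is $\|M_xx_0+M\mathbf w\|^2$, where $M_x$ is arbitrary and $M$ ranges over the affine set of block matrices
$$\mathbb M=\{M\mid M_{kj}=-\mathcal H_{kj}\text{ for }j\ge k\}.$$
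Since $\mathbf w$ and $-\mathbf w$ have the same weight, setting $M_x=0$ never increases the level. We therefore identify $M\in\mathbb M$ with the controller whose regret is $\|M\mathbf w\|^2$ for every $x_0$.

For any matrix $M$ with $pT$ columns and $t\ge0$, define
$$\gamma_M(t)=\min\{\mu\ge0\mid M^\top M\preceq\mu\mathcal I+\Lambda\text{ for a multiplier with }|\Lambda|\le t\mu\}, \tag{3}$$
and let $\gamma(t)=\min_{M\in\mathbb M}\gamma_M(t)$. The minima are attained, since a bound on $\mu$ bounds $\Lambda$ and $M$. In particular, $\gamma(t)>0$.

**Lemma 1.** Let $t=x_0^\top W_xx_0/\rho^2$. Then $\bar\mu^*(x_0,\rho)=\gamma(t)$, and $\mu_M(x_0,\rho)\le\gamma_M(t)$ for $M\in\mathbb M$. For $f=\gamma$ or $f=\gamma_M$, the function $f(t)$ is non-increasing, $tf(t)$ is non-decreasing, and
$$f(0)\le(1+ct)f(t),\qquad sf(s)\le(t+d)f(t)\qquad\forall s,t\ge0. \tag{4}$$
In particular, $f$ is continuous and tends to zero as $t\to\infty$.

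*Proof.* Average (2) over $\pm\mathbf w$. Taking $\mathbf w=0$ gives $|\Lambda|\le t\mu$, and letting $\|\mathbf w\|\to\infty$ gives $M^\top M\preceq\mu\mathcal I+\Lambda$. Conversely, these two conditions imply (2) with $M_x=0$.

If $(\mu,\Lambda)$ is feasible in (3) at $t$, it is feasible at every $s>t$, and $(\mu t/s,\Lambda)$ is feasible at $0<s<t$. This proves the monotonicity. The inequalities (4) follow because $\Lambda\preceq c|\Lambda|\mathcal I$ and because $\mathcal I$ is dominated by a multiplier of mass $d$. ∎

Averaging two controllers retains a fixed share of the largest regret of each. We instead let each controller handle its own disturbance coordinates. For a set $S$ of coordinates, let $\Pi_S$ be the corresponding diagonal projection.

**Lemma 2.** Let $S_1,\dots,S_L$ partition the $pT$ coordinates, with empty parts allowed. Let $M_l\in\mathbb M$ satisfy $M_l^\top M_l\preceq D_l$ with $D_l$ diagonal. Then $M=\sum_lM_l\Pi_{S_l}$ belongs to $\mathbb M$, and
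$$M^\top M\preceq\sum_l\theta_l^{-1}D_l\Pi_{S_l}$$
for all $\theta_l>0$ with $\sum_l\theta_l\le1$.

*Proof.* Membership of $\mathbb M$ is a condition on each column separately. By the Cauchy–Schwarz inequality, $\|M\mathbf w\|^2\le\sum_l\theta_l^{-1}\|M_l\Pi_{S_l}\mathbf w\|^2$. ∎

The weights $\theta_l$ enter only the analysis. They can therefore be chosen differently for each radius while the controller stays the same.

### 3.2 A Controller for All Radii

Before constructing the controller, we show that $\bar\mu^*$ is also an accurate benchmark for nonlinear controllers.

**Proposition 1.** Under Assumption 1, $\bar\mu^*(x_0,\rho)\le\frac\pi2\mu^\circ(x_0,\rho)$.

*Proof.* Let a causal controller have finite level $\mu$, put $\nu=\pi\mu/2$, and let $t$ be as in Lemma 1. Let $\mathbb S$ be the compact convex set of matrices $\Sigma\succeq0$ whose diagonal blocks satisfy $\operatorname{tr}(P_k\Sigma_{kk})\le\rho^2$.

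For $\Sigma\in\mathbb S$, draw $\mathbf g\sim\mathcal N(0,\Sigma)$. Let coordinate $j$ of $\mathbf w$ have modulus $\sqrt{\Sigma(j)}$ and the sign of coordinate $j$ of $\mathbf g$. As the $P_k$ are diagonal, $\mathbf w$ is admissible, and $\|\mathbf w\|^2=\operatorname{tr}\Sigma$.

Project orthogonally in $L^2$ onto the linear functions of $\mathbf g$. A function of some coordinates of $\mathbf g$ is mapped to a linear function of the same coordinates, because linear functions orthogonal to these coordinates are centred and independent of them. Hence $\mathbf w$ is mapped to $\sqrt{2/\pi}\,\mathbf g$. By causality, $\mathbf v-\mathcal H\mathbf w$ is mapped to $\sqrt{2/\pi}\,M\mathbf g$ for some $M\in\mathbb M$. Since the projection is a contraction,
$$\operatorname{tr}\big((M^\top M-\nu\mathcal I)\Sigma\big)\le\nu t\rho^2. \tag{5}$$

The left-hand side is convex in $M$ and linear in $\Sigma$. Its maximum over $\mathbb S$ is coercive in $M$, since $\mathbb S$ contains a positive definite matrix. By the minimax theorem, one $M\in\mathbb M$ therefore satisfies (5) for all $\Sigma\in\mathbb S$. As $\mathbb S$ is strictly feasible, SDP duality gives a multiplier with $M^\top M-\nu\mathcal I\preceq\Lambda$ and $\rho^2|\Lambda|\le\nu t\rho^2$. Thus $\gamma(t)\le\nu$. ∎

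**Theorem 1.** Under Assumption 1, there is $U\in\mathbb M$ with $\gamma_U(t)\le16\gamma(t)$ for all $t\ge0$. This linear controller satisfies
$$\mu_U(x_0,\rho)\le16\,\bar\mu^*(x_0,\rho)\le8\pi\,\mu^\circ(x_0,\rho)\qquad\forall x_0,\ \forall\rho>0. \tag{6}$$
It can be assembled from $O(\log(2cd))$ solutions of the tuned synthesis.

*Proof.* Let $\mathbb T$ be the geometric grid with ratio $1.05$ which starts at $t_{\min}=1/(20c)$ and ends at its first point $t_{\max}\ge20d$. Since $cd\ge1$, it has $O(\log(2cd))$ points. Solve the tuned synthesis at each of them.

*Step 1: selection of scales.* Fix $\tau\in[0,1)$, and let $\lceil x\rceil_\tau$ be the smallest number $4^{i+\tau}\ge x$ with $i\in\mathbb Z$. Consider the pairs
$$\big(\lceil\gamma(t)\rceil_\tau,\ \lceil t\gamma(t)\rceil_\tau\big),\qquad t\in\mathbb T.$$
List the distinct componentwise minimal pairs as $(a_l,b_l)$, $l=1,\dots,L$, with $a_l$ decreasing. They are mutually incomparable, so
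$$a_{l+1}\le a_l/4,\qquad b_{l+1}\ge4b_l.$$
For each $l$, take the solution $M_l,\Lambda_l$ at the smallest grid point which produces this pair. Then $M_l^\top M_l\preceq D_l:=a_l\mathcal I+\Lambda_l$ and $|\Lambda_l|\le b_l$.

*Step 2: assignment of columns.* Put coordinate $j$ into $S_l$ for the first $l<L$ with $\Lambda_{l+1}(j)>2a_l$, and into $S_L$ if there is no such $l$. Define $U_\tau=\sum_lM_l\Pi_{S_l}$. For $j\in S_l$, this rule gives
$$D_l(j)\le a_l+2a_{l-1}\le\tfrac94a_{l-1}\qquad\text{if }l>1, \tag{7}$$
$$D_l(j)\le\Lambda_l(j)+\tfrac12\Lambda_{l+1}(j)\qquad\text{if }l<L. \tag{8}$$
The first bound uses no multiplier, and the second uses only multipliers.

*Step 3: a certificate for each scale.* Fix $i\in\{1,\dots,L\}$ and choose
$$\theta_l=\tfrac27\,2^{l-i}\quad(l\le i),\qquad\theta_l=\tfrac97\,4^{i-l}\quad(l>i).$$
These weights sum to at most $\frac47+\frac37=1$. For $j\in S_l$, (7) and (8) give
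$$\frac{D_l(j)}{\theta_l}\le\begin{cases}\Lambda_l(j)/\theta_l+\Lambda_{l+1}(j)/\theta_{l+1},&l<i,\\ \frac72a_i+\Lambda_i(j)/\theta_i,&l=i,\\ 7a_i,&l>i.\end{cases}$$
By Lemma 2, $U_\tau^\top U_\tau\preceq7a_i\mathcal I+\sum_{l\le i}\Lambda_l/\theta_l$. The multiplier on the right has mass at most
$$\sum_{l\le i}4^{l-i}b_i\cdot\tfrac72\,2^{i-l}\le7b_i.$$
Every pair in Step 1 dominates a minimal pair. Hence, for each $t\in\mathbb T$, there is a multiplier $\Lambda_{\tau,t}$ with
$$U_\tau^\top U_\tau\preceq7\lceil\gamma(t)\rceil_\tau\mathcal I+\Lambda_{\tau,t},\qquad|\Lambda_{\tau,t}|\le7\lceil t\gamma(t)\rceil_\tau. \tag{9}$$

*Step 4: averaging over the shift.* The selections and comparisons above change only finitely often as $\tau$ varies, so $U_\tau$ and $\Lambda_{\tau,t}$ can be taken piecewise constant. Thus $U=\int_0^1U_\tau\,d\tau$ is a finite convex combination and lies in $\mathbb M$. We have $U^\top U\preceq\int_0^1U_\tau^\top U_\tau\,d\tau$ and $\int_0^1\lceil x\rceil_\tau\,d\tau=3x/\ln4$. Integrating (9) gives
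$$\gamma_U(t)\le C_0\gamma(t)\quad\forall t\in\mathbb T,\qquad C_0=21/\ln4<15.15.$$

*Step 5: values outside the grid.* We use Lemma 1. If $s\le t\le1.05s$ with $s\in\mathbb T$, then $\gamma_U(t)\le C_0\gamma(s)\le1.05C_0\gamma(t)$. If $t\le t_{\min}$, then
$$\gamma_U(t)\le\gamma_U(0)\le1.05\gamma_U(t_{\min})\le1.05C_0\gamma(t).$$
If $t\ge t_{\max}$, then
$$t\gamma_U(t)\le1.05\,t_{\max}\gamma_U(t_{\max})\le1.05C_0\,t\gamma(t).$$
As $1.05C_0<16$, the first claim follows. Lemma 1 and Proposition 1 then give (6). ∎

**Remark 1.** For a given system, one may minimise $C$ over $M\in\mathbb M$ and multipliers $\Lambda_t$, subject to $M^\top M\preceq C\gamma(t)\mathcal I+\Lambda_t$ and $|\Lambda_t|\le Ct\gamma(t)$ for $t\in\mathbb T$. By the Schur complement, this is one SDP. Its value is at most $C_0$, and Step 5 certifies the factor $1.05C$ for all radii.

**Remark 2.** For dynamic regret, i.e. $\mathcal W_w=\mathcal I$, we have $cd=T\kappa(P)$. In this case, the level of $M$ under an energy bound $\|\mathbf w\|^2\le\omega$ is $\gamma_M(0)\,\omega/(\|x_0\|^2+\omega)$. Hence $U$ is also within a factor 16 of the best linear controller for every energy bound $\omega>0$.

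## 4. NOMINAL BOUNDS, GENERAL WEIGHTS AND CONSTRAINTS

Theorem 1 treats all radii equally. We now consider a designer who has an estimate of the radius and wants to lose almost nothing if it is correct. We then examine the assumptions of Theorem 1.

### 4.1 Near-optimality at a nominal bound

**Theorem 2.** There is an absolute constant $C$ with the following property. Under Assumption 1, for every nominal pair $(\hat x_0,\hat\rho)$ and every $\varepsilon\in(0,1]$, there is a linear controller $M$ with
$$\mu_M(\hat x_0,\hat\rho)\le(1+\varepsilon)\,\bar\mu^*(\hat x_0,\hat\rho),$$
$$\mu_M(x_0,\rho)\le\frac C\varepsilon\min\Big\{\chi,\ \log\frac2\varepsilon\Big\}\,\bar\mu^*(x_0,\rho)\qquad\forall x_0,\ \forall\rho>0.$$

*Proof.* Let $t_0$ be the nominal parameter, let $a=\gamma(t_0)$, and let $M_0,\Lambda_0$ be optimal at $t_0$. Take $U$ from Theorem 1 and put $f=\gamma_U$. For each $s\ge0$, fix a multiplier $\Lambda^s$ with
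$$U^\top U\preceq D^s:=f(s)\mathcal I+\Lambda^s,\qquad|\Lambda^s|\le sf(s).$$
Let $\eta\in(0,\frac12]$. Since $f(t_0)\ge a$, Lemma 1 provides $s_+>t_0$ with $f(s_+)=\eta a/2$.

We give two constructions, one for each term of the minimum. Both use a diagonal matrix $D\succeq a\mathcal I+\Lambda_0$ and a set $S$ on which $D^{s_+}(j)>\eta D(j)$, and both take
$$M=M_0\Pi_S+U\Pi_{S^c}.$$
Write $h=\gamma_{M_0\Pi_S}$. Then $\gamma_M\le2h+2f$ and $\Pi_SM_0^\top M_0\Pi_S\preceq D\Pi_S$. Since $f\le16\gamma$, the second claim reduces to bounding $h/f$.

On $S$ we have $\eta D(j)<\eta D(j)/2+\Lambda^{s_+}(j)$, so $D\Pi_S\preceq2\Lambda^{s_+}/\eta$. As $tf(t)$ is non-decreasing, this gives
$$h(t)\le2f(t)/\eta\qquad\text{for }t\ge s_+. \tag{10}$$

*First construction.* Let $D=a\mathcal I+\Lambda_0$. Let $G(s)$ be the union of the time blocks in which all diagonal entries of $\eta\Lambda_0$ exceed $f(s)$. These sets are nested. Call $s$ *critical* if $\eta|\Lambda_0\Pi_{G(s)}|>sf(s)$, and let $G=G(s_*)$ be the largest set belonging to a critical value $s_*$. If no value is critical, let $G$ be empty and omit the corresponding terms below. Put
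$$S=\{j\notin G\mid D^{s_+}(j)>\eta D(j)\}.$$

Apply Lemma 2 to $S$, $G$ and the remaining coordinates, with the matrices $D$, $D^{s_*}$, $D^{s_+}$ and weights proportional to $1$, $2\eta$, $\eta$. This gives
$$M^\top M\preceq(1+3\eta)\Big(a\mathcal I+\Lambda_0\Pi_{G^c}+\tfrac12\Lambda_0\Pi_G+\tfrac1{2\eta}\Lambda^{s_*}\Pi_G\Big).$$
Since $s_*$ is critical, the multiplier in brackets has mass at most $|\Lambda_0|$. Hence $\gamma_M(t_0)\le(1+3\eta)a$.

For $t\le s_+$ we have $a\le2f(t)/\eta$, and $\Lambda_0(j)\le\chi f(t)/\eta$ outside $G(t)$. Therefore
$$D\Pi_S\preceq\frac{(2+\chi)f(t)}\eta\,\mathcal I+\Lambda_0\Pi_{G(t)\setminus G}.$$
The last multiplier vanishes if $t$ is critical, and otherwise has mass at most $tf(t)/\eta$. Together with (10), this gives $h\le3\chi f/\eta$. With $\eta=\varepsilon/3$ we obtain $\gamma_M\le320\chi\gamma/\varepsilon$. If $t_0=0$, then $\Lambda_0=0$ and the factor $\chi$ is not needed, so the theorem is proved in that case.

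*Second construction.* Let $t_0>0$, $b=t_0a$ and $\eta=2^{-L}$ for an integer $L\ge1$. By Lemma 1, there are $t_0>s_1>\dots>s_L>0$ with $s_lf(s_l)=2^{-l}\eta b$. Let
$$D=a\mathcal I+\Lambda_0+2\Lambda^{s_L}/\eta,$$
whose multiplier part has mass at most $(1+2\eta)b$. Let $S$ consist of the coordinates with $D^s(j)>\eta D(j)$ for all $s\in\{s_+,s_1,\dots,s_L\}$.

The complement of $S$ splits into $L+1$ sets, on each of which one of these matrices $D^s$ is at most $\eta D$. Lemma 2 with weights proportional to $1,\eta,\dots,\eta$ gives $M^\top M\preceq(1+(L+1)\eta)D$. Since $(L+1)\eta\le1$,
$$\gamma_M(t_0)\le(1+(L+1)\eta)(1+2\eta)a\le(1+(L+5)\eta)a.$$

We claim that $h\le2f/\eta$ everywhere. In view of (10), three ranges remain.

1) If $s_1\le t\le s_+$, the certificate $a\mathcal I+\Lambda_0$ gives $h(t)\le\max\{a,b/t\}\le2f(t)/\eta$.

2) If $s_{l+1}\le t\le s_l$, then $D\Pi_S\preceq D^{s_l}/\eta$ gives $th(t)\le s_lh(s_l)\le s_lf(s_l)/\eta\le2tf(t)/\eta$.

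3) If $t\le s_L$, we use that $\eta D(j)<f(s_L)+\Lambda^{s_L}(j)\le f(s_L)+\eta D(j)/2$ on $S$. This gives $h(t)\le2f(s_L)/\eta\le2f(t)/\eta$.

Hence $\gamma_M\le80\cdot2^L\gamma$. Finally, the least $L$ with $(L+5)2^{-L}\le\varepsilon$ satisfies $2^L=O(\varepsilon^{-1}\log(2/\varepsilon))$. ∎

### 4.2 General weights and state constraints

Without Assumption 1, the price of an unknown radius can be linear in the condition number of the weight. This already occurs for the competitive ratio weight $\mathcal W_w=\mathcal O$, for which the level is the competitive ratio minus one.

**Theorem 3.**

1) For every $\mathcal W_w\succ0$ with condition number $\kappa$, there is a linear controller $\mathcal K$ with $\mu_{\mathcal K}\le16\kappa\bar\mu^*$ and $\mu_{\mathcal K}\le8\pi\kappa\mu^\circ$ for all $x_0$ and $\rho$.

2) For every $\kappa>1$, there is a scalar system with $\mathcal W_w=\mathcal O$ and $\kappa(\mathcal O)=\kappa$ such that every causal controller, linear or not, satisfies
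$$\sup_{\rho>0}\frac{\mu_{\mathcal K}(1,\rho)}{\bar\mu^*(1,\rho)}\ge\frac{\kappa-2}4.$$

*Proof.* For 1), apply Theorem 1 to the weight $V=\sigma_{\min}(\mathcal W_w)\mathcal I$. Since $V\preceq\mathcal W_w\preceq\kappa V$, passing from $V$ to $\mathcal W_w$ increases no level, and it lowers $\bar\mu^*$ and $\mu^\circ$ by at most a factor $\kappa$.

For 2), let $T=1$, $P=Q_k=R_k=1$ and $x_1=ax_0+u_0+ew_0$, with $a>0$ and $e=\sqrt{2+a^2}$. Then
$$J^*=x_0^2+\tfrac12(ax_0+ew_0)^2,\qquad J-J^*=\tfrac12(2u_0+ax_0+ew_0)^2+u_1^2.$$
The eigenvalues of $\mathcal O$ are $e(e\pm a)/2$. Hence $\kappa=(e+a)^2/2\le2+2a^2$, and every $\kappa>1$ occurs.

Let $x_0=1$ and take $u_1=0$. The input $u_0=0$ satisfies (2) with $\mu=1$ and $\Lambda=0$. The input $u_0=-a/2$ satisfies (2) with $\mu=e^2\rho^2/2$ and $\Lambda=e^2/2$. Thus $\bar\mu^*(1,\rho)\le\min\{1,e^2\rho^2/2\}$.

Letting $\rho\to0$ shows that a controller with a finite supremum has zero regret at $w_0=0$, and so applies $u_0=-a/2$. At $w_0=-a/e$ its regret is at least $a^2/2$, while $J^*=1$. The ratio at $\rho=1$ is therefore at least $a^2/2\ge(\kappa-2)/4$. ∎

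Robust constraints couple the columns of a controller, so splicing need not preserve them. For linear controllers, this obstruction cannot be avoided.

**Proposition 2.** For every integer $N\ge2$, there is a scalar system with $\mathcal W_w=\mathcal I$, $x_0=1$ and a terminal state constraint, required for all $\mathbf w\in\mathbb W^T$, with the following property. For every linear controller satisfying the constraint, there is $\rho\le1$ at which its level is at least $\sqrt N/48$ times that of another such controller.

*Proof.* Let $T=N+1$, $P=1$, $x_1=w_0$ and $x_{k+1}=x_k+B_ku_k+w_k/N$ for $k\ge1$, where $B_1=B_N=1$ and all other $B_k$ vanish. Let $Q_k=0$, so that $J^*=0$. Let $R_N=\sqrt N$ and $R_k=1$ otherwise. The constraint is $|x_T|\le1+1/N$.

Using only $u_1=-w_0$ satisfies the constraint and gives level at most $1/N$ at $\rho=N^{-1/2}$. Using only $u_N=-\frac1N\sum_{k=1}^{N-1}w_k$ also satisfies it and gives level at most $N^{-1/2}$ at $\rho=1$.

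For any linear controller satisfying the constraint, the response to $x_0$ can be removed by symmetry. For $\mathbf w\equiv1$ it must then apply $|u_1|\ge1/4$ or $|u_N|\ge1/4$. In the first case, the impulse $w_0=1$ shows that its level at $\rho=1$ is at least $1/32$. In the second case, $\mathbf w\equiv N^{-1/2}$ shows that its level at $\rho=N^{-1/2}$ is at least $1/(48\sqrt N)$. ∎

## 5. ANALYTICAL EXAMPLES

We now show that the order $1/\varepsilon$ in Theorem 2 is necessary, and that Theorem 1 cannot be obtained by choosing a good design radius. Both examples are scalar dynamic regret problems with $\mathcal W_w=\mathcal I$ and $P=1$, so that $\chi=1$.

Fix an integer $N\ge2$ and let $\nu=1+1/N$. A *stage* consists of two consecutive blocks of $n_1$ and $n_2$ steps of $x_{k+1}=x_k+B_ku_k+E_kw_k$, with $B_0=B_{n_1}=1$ and all other $B_k=0$. Its cost is
$$2u_0^2+(4N+2)u_{n_1}^2+(2+1/N)\,x_{n_1+n_2}^2$$
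plus the squares of the remaining inputs. These inputs have no effect on the state, so we set them to zero in upper bounds and drop their cost in lower bounds.

Let $\mathbf w'$ and $\mathbf w''$ be the disturbances of the two blocks, and let $Y$ and $Z$ be the respective sums of $E_kw_k$. Completing squares gives $J^*=(x_0+Y+Z)^2$ and
$$J-J^*=(\xi_0+Y+Z)^2+\tfrac1N(Z-\xi_1)^2, \tag{11}$$
where $\xi_0=x_0+2u_0$ and $\xi_1=-x_{n_1}-(2N+1)u_{n_1}$. The controller chooses $\xi_0$ before the stage, and $\xi_1$ after observing $\mathbf w'$.

By the *gain* $\beta$ we mean the choice $\xi_0=0$, $\xi_1=\beta Y$. For $0<\beta\le N$, its regret is at most
$$(Y+Z)^2+\tfrac1\beta(Z-\beta Y)^2=(1+\beta)Y^2+(1+1/\beta)Z^2. \tag{12}$$
We use the two stages in Table 1. The bounds listed there hold with equality for disturbances which are constant on each block.

**Table 1.** Parameters of the two stages

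| Stage | $n_1$ | $E_k$, block 1 | $n_2$ | $E_k$, block 2 | Bound on $Y^2$ | Bound on $Z^2$ |
|---|---|---|---|---|---|---|
| A | $1$ | $1$ | $N^2$ | $1/N$ | $\Vert\mathbf w'\Vert^2$ | $\Vert\mathbf w''\Vert^2$ |
| B | $N^3$ | $\sqrt2/N^2$ | $1$ | $\sqrt2$ | $\frac2N\Vert\mathbf w'\Vert^2$ | $2\Vert\mathbf w''\Vert^2$ |

**Proposition 3.** For every $\varepsilon\in(0,1/18]$, there are a scalar dynamic regret problem and $x_0\ne0$ such that every linear controller with $\mu_{\mathcal K}(x_0,1)\le(1+\varepsilon)\bar\mu^*(x_0,1)$ satisfies
$$\mu_{\mathcal K}(x_0,\rho)\ge\frac{\bar\mu^*(x_0,\rho)}{216\,\varepsilon}\qquad\forall\rho\ge|x_0|.$$

*Proof.* Take stage A with $N=\lfloor1/(9\varepsilon)\rfloor\ge2/(27\varepsilon)$ and $x_0=\sqrt{N-1}$. By (12), the gain $N$ has regret at most $\nu(\|\mathbf w\|^2+(N-1)w_0^2)$. Hence $\bar\mu^*(x_0,1)=\gamma(N-1)\le\nu$.

After setting $M_x=0$, any linear controller has some gain $\beta\in\mathbb R$. For $\mathbf w\equiv1$ we have $Y=1$, $Z=N$ and $\nu\|\boldsymbol\delta\|^2=(N+1)^2$. The hypothesis and (11) give
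$$(N-\beta)^2\le\varepsilon N(N+1)^2\le N^2/4,$$
so $\beta\ge N/2$. For $\rho\ge|x_0|$, the impulse $w_0=\rho$ now shows that the level is at least $\beta^2/(2N)\ge N/8$. On the other hand, the gain $1$ gives $\gamma(t)\le2$ for all $t$. The ratio is thus at least $N/16\ge1/(216\varepsilon)$. ∎

**Proposition 4.** For every integer $N\ge2$, there is a scalar dynamic regret problem of horizon $T=N^3+N^2+2$ with the following property. For every $x_0\ne0$, every design radius $\hat\rho$ and every optimal solution $\mathcal K$ of the tuned synthesis at $(x_0,\hat\rho)$, there is $\rho>0$ with
$$\mu_{\mathcal K}(x_0,\rho)\ge\frac N{64}\,\bar\mu^*(x_0,\rho).$$

*Proof.* Run stage A and then stage B, with $A_k=0$ in the first step of stage B. The regrets of the two stages then add. The gain $1$ in A and the gain $N$ in B give $\gamma(t)\le2\nu\le3$ for all $t$. The gain $1$ in both stages is certified by $\mu=4/N$ and a multiplier of mass $2(N^2+1)+4\le4N^2$. Hence $\gamma(N^3)\le4/N$.

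Let $(M,\mu,\Lambda)$ be optimal at the design parameter $t_0$. Each of the two diagonal blocks of $M$ satisfies the matrix inequality in (3) with its own part of $\Lambda$. For this value of $\mu$, each part has the least mass achievable by any controller in its stage. Otherwise, replacing that block and deleting the off-diagonal block would give a certificate with $|\Lambda'|<t_0\mu$. Then $(\mu-\zeta,\Lambda'+\zeta\mathcal I)$ would be feasible for small $\zeta>0$, contradicting optimality.

Consequently, if some controller for one stage is certified by $\mu$ and a multiplier of mass $\ell$, then
$$\|M\mathbf w\|^2\le\mu\|\mathbf w\|^2+\ell \tag{13}$$
for all $\mathbf w$ supported in that stage with entries in $[-1,1]$.

*Case $\mu\le\nu$.* In stage A, the gain $N$ is certified by the multiplier with entry $1+N-\mu$ on the first step and $\nu-\mu$ on the others. Its mass is $\ell=(N+1)^2-\mu(N^2+1)$. For $\mathbf w\equiv1$ on stage A, the right-hand side of (13) equals $(N+1)^2=(Y+Z)^2$. By (11), $M$ must therefore use $\xi_1=Nw_0$. At $\rho=|x_0|$, the impulse $w_0=\rho$ shows that its level is at least $N/2$, whereas $\bar\mu^*\le3$.

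*Case $\nu<\mu\le2\nu$.* Let $\beta=N\mu/2-1$, so that $N/4\le\beta\le N$. In stage B, the gain $\beta$ is certified by a multiplier on the last step alone, of mass $\ell=2(1+1/\beta)-\mu\ge0$.

Take $\mathbf w'\equiv1/(N\beta)\le1$ and $\mathbf w''=1$ in stage B. Then $Z=\beta Y$. The right-hand side of (13) equals that of (12), which is $(Y+Z)^2$. By (11) and linearity, $M$ must use $\xi_1=\beta Y$ whenever $\mathbf w'$ is constant and stage A is undisturbed.

Choose $\rho$ with $x_0^2=N^3\rho^2$, and let $\mathbf w'\equiv\rho$ in stage B, with all other disturbances zero. The regret is at least $2N\beta^2\rho^2\ge N^3\rho^2/8$, while $\|\boldsymbol\delta\|^2=2N^3\rho^2$. The level is therefore at least $1/16$, whereas $\bar\mu^*(x_0,\rho)=\gamma(N^3)\le4/N$. ∎

## 6. CONCLUSION

For unconstrained systems and block diagonal weights, knowing the radius of the disturbance set is worth at most a universal factor in the generalised regret level. One linear controller attains this guarantee, although the tuned synthesis can miss it by a power of the horizon for every design radius. A nominal design can be matched up to $1+\varepsilon$ while a guarantee is retained for all other radii. For linear controllers and bounded $\chi$, the best such guarantee has order $1/\varepsilon$. No universal factor exists for general weights, or for linear controllers under state constraints.

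We have not determined the best constant in Theorem 1, nor whether the logarithm in Theorem 2 is needed when $\chi$ is unbounded.

## REFERENCES

Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35(4).

Anderson, J., Doyle, J.C., Low, S.H., and Matni, N. (2019). System level synthesis. *Annual Reviews in Control*, 47.

Brudnyi, Yu.A. and Krugljak, N.Ya. (1991). *Interpolation Functors and Interpolation Spaces I*. North-Holland.

Carruth, J., Eggl, M.F., Fefferman, C., Rowley, C.W., and Weber, M. (2021). Controlling unknown linear dynamics with bounded multiplicative regret. arXiv:2109.06350.

Chrobak, M. and Kenyon-Mathieu, C. (2006). Competitiveness via doubling. *ACM SIGACT News*, 37(4).

Didier, A., Sieber, J., and Zeilinger, M.N. (2022). A system level approach to regret optimal control. arXiv:2202.13763.

Didier, A. and Zeilinger, M.N. (2022). Generalised regret optimal controller synthesis for constrained systems. arXiv:2211.08101.

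Goel, G., Agarwal, N., Singh, K., and Hazan, E. (2022). Best of both worlds in online control: Competitive ratio and policy regret. arXiv:2211.11219.

Goel, G. and Hassibi, B. (2021a). Regret-optimal estimation and control. arXiv:2106.12097.

Goel, G. and Hassibi, B. (2021b). Competitive control. arXiv:2107.13657.

Kaftal, V., Larson, D., and Weiss, G. (1992). Quasitriangular subalgebras of semifinite von Neumann algebras are closed. *Journal of Functional Analysis*, 107.

Martin, A., Furieri, L., Dörfler, F., Lygeros, J., and Ferrari-Trecate, G. (2022). Safe control with minimal regret. arXiv:2203.00358.

Nesterov, Yu. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9.

Pisier, G. (1992). Interpolation between $H^p$ spaces and non-commutative generalizations I. *Pacific Journal of Mathematics*, 155. arXiv:math/9201229.

Rietz, R.E. (1974). A proof of the Grothendieck inequality. *Israel Journal of Mathematics*, 19.

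Sabag, O., Goel, G., Lale, S., and Hassibi, B. (2021). Regret-optimal LQR control. arXiv:2105.01244.

Sabag, O., Lale, S., and Hassibi, B. (2022). Optimal competitive-ratio control. arXiv:2206.01782.
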